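# Error exponents for programmable discrimination of full-rank states in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A programmable discriminator receives copies of two unknown states at its program ports and must decide which of them has been loaded at its data port. We determine the optimal exponential rate of its error probability in every finite dimension, for an arbitrary set of allowed pairs whose eigenvalues are bounded away from zero. The rate is the height of a mountain pass of a plurisubharmonic function of one $d\times d$ matrix per port. This variational formula needs no regularization, and it gives the optimal worst-case error for every number of copies up to a polynomial factor. Under the same eigenvalue condition it applies to any two composite i.i.d. hypotheses. For nearby full-rank states and equally loaded program ports we evaluate the rate to leading order, and find a metric that interpolates between the Chernoff and Bures metrics. We also give a necessary and sufficient condition for a fully universal machine to attain prescribed exponents that depend continuously on the two states.

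## I. Introduction

The quality of a statistical decision is largely measured by how quickly its error disappears as evidence accumulates. For two known quantum states the decay is exponential in the number of copies, at the rate given by the quantum Chernoff bound [1,2]. A programmable discriminator [3] has no description of the two states. It receives copies of them at two program ports, and has to match the copies at a data port to one or the other.

Sentís, Bagan, Calsamiglia and Muñoz-Tapia [4] obtained the optimal machines for multiple copies of pure and mixed qubits, and singled out the scaling of the error as the central question. When all three ports are heavily loaded, their average errors decay only as a power law, because the averages include arbitrarily close pairs. Further results for one data copy were derived in [5], and exponential rates for pure states were studied in [6]. For classical sources, the method of types determines the attainable exponents [7]. Here we seek the counterpart of the Chernoff bound for programmable discrimination of mixed states in any dimension.

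The obstacle is that both hypotheses are composite and their members do not commute. Hiai, Mosonyi and Hayashi [8] related the exponents of discrimination under a group symmetry to regularized quantities, that is, to limits over many copies. Berta, Brandão and Hirche [9] showed that the composite Stein exponent is a regularized relative entropy, and that the regularization cannot simply be dropped. Mosonyi, Szilágyi and Weiner [10] showed that composite exponents can be strictly smaller than those of the worst pair of states. Recently, Hayashi and Cheng [11] found an exact trade-off for covariant measurements on qubits. To our knowledge, no general formula free of regularization has been available.

We give such a formula for arbitrary families of states whose eigenvalues are at least some $\lambda>0$. Empirical distributions are replaced by complex matrices of unit trace. On the space of these matrices we define a function $V$, and the exponent is the lowest level of $V$ at which one can travel from one hypothesis to the other. With $N$ copies in total, the formula gives the logarithm of the optimal worst-case error to within $O[d^2\log(N/\lambda)]$. In particular, the exponent exists as a limit.

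The formula is variational, and we do not claim a closed expression in general. We obtain one to leading order for nearby full-rank states when the program ports are equally loaded. We also characterize the continuous exponent profiles that one machine can attain on all pairs of states, singular ones included.

Our analytic tools are classical. The function $V$ is a weighted extremal function in the sense of Siciak [12], and correcting a cutoff function by Hörmander's theorem [13] is a standard way of constructing polynomials. Our passage from polynomials to measurements is an operator form of the harmonic-mean bound of Cheng and Liu [14], for which we give a direct proof.

Section II translates machines into polynomials. Section III proves the main result, and Sec. IV takes its asymptotic limit. Nearby states are treated in Sec. V and the fully universal machine in Sec. VI. The conclusions are followed by two appendices with the longer calculations.

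## II. Machines and polynomials

All states act on $\mathbb C^d$, $d\ge2$. The norm $\|\cdot\|$ is the Hilbert–Schmidt norm, and logarithms are natural. The program ports $A$ and $C$ receive copies of $\rho$ and $\sigma$, and the data port $B$ receives copies of one of the two. The pair $(\rho,\sigma)$ is known to lie in a set $\mathcal P$, which we call the *promise*. The two hypotheses are the families

$$
\mathcal F_1=\{(\rho,\rho,\sigma):(\rho,\sigma)\in\mathcal P\},\qquad
\mathcal F_2=\{(\rho,\sigma,\sigma):(\rho,\sigma)\in\mathcal P\}. \tag{1}
$$

In this section and the next we allow any number $k$ of ports and any two nonempty families of tuples of states $\boldsymbol\rho=(\rho_x)$. Port $x$ holds $n_x\ge1$ copies, and $N=\sum_xn_x$. For a tuple of matrices we write $Z^{\otimes\mathbf n}=\bigotimes_xZ_x^{\otimes n_x}$.

A machine is a POVM $\{E_1,E_2\}$, where $E_i$ *rejects* hypothesis $i$. Its error probability at $\boldsymbol\rho\in\mathcal F_i$ is $P_i(\boldsymbol\rho)=\operatorname{tr}E_i\boldsymbol\rho^{\otimes\mathbf n}$. To allow for state-dependent requirements, we fix functions $t_i:\mathcal F_i\to[0,t_*]$ and define

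$$
P=\min_{\{E_1,E_2\}}\ \max_{i=1,2}\ \sup_{\boldsymbol\rho\in\mathcal F_i}e^{t_i(\boldsymbol\rho)}P_i(\boldsymbol\rho). \tag{2}
$$

For $t_1=t_2=0$ this is the optimal worst-case error.

Let $\mathbb A$ be the complex affine space of tuples $Z=(Z_x)$ of $d\times d$ matrices with $\operatorname{tr}Z_x=1$. The matrices need not be Hermitian. A polynomial on $\mathbb A$ is *admissible* if its degree in the entries of $Z_x$ is at most $n_x$ for every $x$. For full-rank $\boldsymbol\rho$ put

$$
K_1(Z,\boldsymbol\rho)=\sum_xn_x\log\|\rho_x^{-1/2}Z_x\|^2,\qquad
K_2(Z,\boldsymbol\rho)=\sum_xn_x\log\|Z_x\rho_x^{-1/2}\|^2. \tag{3}
$$

The trace condition gives

$$
\|\rho_x^{-1/2}Z_x\|^2=1+\|\rho_x^{-1/2}(Z_x-\rho_x)\|^2, \tag{4}
$$

and likewise for the other ordering. Hence every term of $K_i$ is nonnegative, and decreases to zero along the segment from $Z$ to $\boldsymbol\rho$.

**Lemma 1.** *(a) For every machine there are admissible polynomials with $h_1+h_2=1$ such that, for all $Z\in\mathbb A$ and all full-rank $\boldsymbol\rho$,*

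$$
|h_i(Z)|^2\le P_i(\boldsymbol\rho)\,e^{K_i(Z,\boldsymbol\rho)}.
$$

*(b) For any admissible polynomials with $h_1+h_2=1$ there is a machine such that, for all full-rank $\boldsymbol\rho$,*

$$
P_i(\boldsymbol\rho)\le2(N+1)^{kd^2}\sup_{Z\in\mathbb A}|h_i(Z)|^2e^{-K_i(Z,\boldsymbol\rho)}.
$$

*Proof.* Write $R=\boldsymbol\rho^{\otimes\mathbf n}$. For (a), take $h_i(Z)=\operatorname{tr}E_iZ^{\otimes\mathbf n}$. The Cauchy–Schwarz inequality gives

$$
|h_1(Z)|\le\|E_1R^{1/2}\|\,\|R^{-1/2}Z^{\otimes\mathbf n}\|,\qquad
|h_2(Z)|\le\|R^{1/2}E_2\|\,\|Z^{\otimes\mathbf n}R^{-1/2}\|,
$$

and the claim follows from $E_i^2\le E_i$.

For (b), multiply the monomials of $h_i$ by powers of the traces. This gives the unique extension of $h_i$ that is homogeneous of degree $n_x$ in each $Z_x$. It equals $\operatorname{tr}T_iZ^{\otimes\mathbf n}$ for a unique operator $T_i$ commuting with the permutations inside each port. By uniqueness, $T_1+T_2=\mathbb 1$.

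Let $s_i$ be the supremum in (b). Substituting $Z_x=\rho_x^{1/2}Y_x$ and using homogeneity and continuity, we find

$$
|\operatorname{tr}T_1R^{1/2}Y^{\otimes\mathbf n}|^2\le s_1\qquad\text{whenever all }\|Y_x\|=1.
$$

The operator $T_1R^{1/2}$ is a vector in $\bigotimes_x\mathrm{Sym}^{n_x}(\mathbb C^{d\times d})$, a space of dimension $\mathcal N\le(N+1)^{kd^2}$. By Schur's lemma, the average of the left side over independent uniformly distributed $Y_x$ is $\|T_1R^{1/2}\|^2/\mathcal N$. The substitution $Z_x=Y_x\rho_x^{1/2}$ treats $T_2$ in the same way. Thus

$$
\operatorname{tr}RT_1^\dagger T_1\le\mathcal Ns_1,\qquad \operatorname{tr}RT_2T_2^\dagger\le\mathcal Ns_2. \tag{5}
$$

Now define

$$
E_1=T_1^\dagger(T_1T_1^\dagger+T_2T_2^\dagger)^{-1}T_1,\qquad
E_2=T_2(T_1^\dagger T_1+T_2^\dagger T_2)^{-1}T_2^\dagger. \tag{6}
$$

Since $T_1+T_2=\mathbb 1$, both operators in parentheses are at least $\mathbb 1/2$. Therefore $0\le E_1\le2T_1^\dagger T_1$ and $0\le E_2\le2T_2T_2^\dagger$.

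The block columns $\binom{T_1^\dagger}{T_2^\dagger}$ and $\binom{T_2}{-T_1}$ are injective, and their ranges are orthogonal because $T_1$ and $T_2$ commute. Counting dimensions, the projectors onto these ranges add up to the identity. Their upper left blocks are $E_1$ and $E_2$, so Eq. (6) defines a POVM. Equation (5) completes the proof. ∎

## III. Mixed states in arbitrary dimension

Throughout this section every state in the two families satisfies $\rho_x\ge\lambda\mathbb 1$, where $0<\lambda\le1/d$. Define

$$
u_i(Z)=\inf_{\boldsymbol\rho\in\mathcal F_i}\,[K_i(Z,\boldsymbol\rho)-t_i(\boldsymbol\rho)],\qquad u=\min(u_1,u_2). \tag{7}
$$

With $\ell(Z)=\sum_xn_x\log\|Z_x\|^2$, we have

$$
\ell-t_*\le u_i\le\ell+N\log(1/\lambda). \tag{8}
$$

Set $\eta=\sqrt\lambda/(2N)$, and let $\mathcal B(Z)$ be the set of $Z'\in\mathbb A$ with $\|Z'_x-Z_x\|\le\eta\|Z_x\|$ for all $x$. Passing from $Z$ to such a $Z'$ changes each norm in Eq. (3) by a relative amount of at most $1/(2N)$. Hence

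$$
u_i(Z')\le u_i(Z)+1\qquad\text{for }Z'\in\mathcal B(Z). \tag{9}
$$

The same estimate with smaller radii shows that the $u_i$ are continuous.

A function is *plurisubharmonic* (psh) if it is upper semicontinuous and subharmonic on every complex line. Examples are $\ell$, and $\log|f|$ for holomorphic $f$. The upper semicontinuous regularization of a supremum of psh functions that are locally uniformly bounded above is again psh. We may therefore define

$$
V=\text{the largest psh function on }\mathbb A\text{ with }V\le u. \tag{10}
$$

By Eq. (8), $V\ge\ell-t_*$. Although we shall not need it, Poletsky's theorem [15] expresses $V(Z)$ as the infimum of $\frac1{2\pi}\int_0^{2\pi}u(f(e^{\mathrm i\theta}))\,d\theta$ over polynomial maps $f:\mathbb C\to\mathbb A$ with $f(0)=Z$.

The *height* of a continuous path $Z(s)$, $0\le s\le1$, in $\mathbb A$ is the outer maximum in the following expression, and $\Xi$ is the infimum of the heights:

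$$
\Xi=\inf_{\text{paths}}\ \max\Big\{u_1(Z(0)),\ \max_sV(Z(s)),\ u_2(Z(1))\Big\}. \tag{11}
$$

Since $K_i\ge0$, and by considering the constant path $Z_x=\mathbb 1/d$, we have $-t_*\le\Xi\le N\log(1/\lambda)$.

If $t_1=t_2=0$, then $V\ge0$, and Eq. (4) lets us prolong any path by straight segments that descend to the two families. In that case

$$
\Xi=\inf_{\text{paths from }\mathcal F_1\text{ to }\mathcal F_2}\ \max_sV(Z(s)), \tag{12}
$$

which is the height of the mountain pass between the hypotheses.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for any two nonempty families whose states are all at least $\lambda\mathbb 1$, and for all numbers of copies,*

$$
|\log P+\Xi|\le C_0\,\mathcal L,\qquad \mathcal L=kd^2\log\frac{N+t_*}{\lambda}. \tag{13}
$$

We prove the two inequalities in turn. The constants implied by $O(\mathcal L)$ are absolute; note that $k\le N$ and $2\le d\le1/\lambda$. We abbreviate $\Lambda=2N\log(1/\lambda)+t_*+1$.

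*Lower bound on the error.* Lemma 1(a), applied to an optimal machine, gives polynomials with $h_1+h_2=1$ and $|h_i|^2\le Pe^{u_i}$. The key fact is that these two polynomials have the same oscillation,

$$
\operatorname{osc}(Z)=\max_{Z'\in\mathcal B(Z)}|h_i(Z')-h_i(Z)|.
$$

It can therefore be bounded using either hypothesis, and Eq. (9) yields $\operatorname{osc}^2\le4eP\,e^{u}$.

The points of $\mathcal B(Z)$ are exactly the tuples $(Z_x+L_xZ_x)$, where each $L_x$ is a complex-linear map of norm at most $\eta$ from matrices to traceless matrices. For fixed maps $L_x$, the difference $h_1(Z+LZ)-h_1(Z)$ is holomorphic in $Z$. The maps range over a compact set, so $\operatorname{osc}$ is continuous, and $\log\operatorname{osc}$ is psh or identically $-\infty$. By the maximality in Eq. (10), our bound improves to

$$
\operatorname{osc}(Z)^2\le4eP\,e^{V(Z)}. \tag{14}
$$

Take a path of height at most $\Xi+1$. Every matrix of unit trace has $d\|Z_x\|^2\ge1$. Together with $V\ge\ell-t_*$, this implies that $1\le d\|Z_x\|^2\le e^\Lambda$ along the path.

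For each port, this region is covered by at most $\Lambda+1$ shells $r\le\|Z_x\|\le2r$. By the usual volume argument, each shell is a union of at most $(1+8/\eta)^{2d^2}$ sets of diameter at most $\eta r$. Taking products, we cover the path by at most

$$
\mathcal M=\big[(\Lambda+1)(1+8/\eta)^{2d^2}\big]^k=e^{O(\mathcal L)}
$$

cells, such that any two points $Z,Z'$ of one cell satisfy $Z'\in\mathcal B(Z)$.

By Eq. (14), the values of $h_1$ on the part of the path inside one cell form a set of diameter at most $4(Pe^{\Xi+1})^{1/2}$. The values on the whole path form a connected set, whose diameter is then at most $\mathcal M$ times as large. Consequently,

$$
1\le|h_1(Z(0))|+|h_1(Z(1))-h_1(Z(0))|+|h_2(Z(1))|
\le(4\mathcal M+2)(Pe^{\Xi+1})^{1/2}.
$$

This proves $\log P\ge-\Xi-O(\mathcal L)$.

*Upper bound on the error.* We use the Euclidean coordinates $z_x=\sqrt d\,(Z_x-\mathbb 1/d)$, for which $1+|z_x|^2=d\|Z_x\|^2$. They identify $\mathbb A$ with $\mathbb C^D$, $D=k(d^2-1)$. The Euclidean ball of radius $\eta$ about $Z$ is contained in $\mathcal B(Z)$.

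Let $U$ be the union of those connected components of the open set $\{V<\Xi\}$ that meet $\{u_1<\Xi\}$. These components are path connected, and no path has height below $\Xi$. Thus

$$
\{u_1<\Xi\}\subset U,\qquad\{u_2<\Xi\}\cap U=\emptyset. \tag{15}
$$

We shall approximate the indicator of $U$ by a polynomial.

Convolve $V-\Xi$ with a smooth radial probability density supported in the ball of radius $\eta$. The result is a smooth psh function $\phi$. The mean-value inequality and Eq. (9) give

$$
V-\Xi\le\phi\le u-\Xi+1. \tag{16}
$$

Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$, vanishes on $[-1/4,\infty)$, and has $|\chi_0'|\le2$. Put $\chi=1_U\,\chi_0(\phi)$. This function is smooth, because $1_U$ is locally constant on $\{\phi<0\}$. It has compact support, because $V\ge\ell-t_*$ tends to infinity. Equations (15) and (16) show that

$$
\chi\ne1\ \Rightarrow\ u_1\ge\Xi-2,\qquad \chi\ne0\ \Rightarrow\ u_2\ge\Xi. \tag{17}
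$$

Let $\psi=d^2\sum_x\log(1+|z_x|^2)$, which is psh. In Appendix A we use the subharmonicity of $\phi$ to show that, with respect to Lebesgue measure,

$$
\int e^{-\psi}\le e^{\pi k},\qquad I:=\int|\bar\partial\chi|^2e^{-\phi-\psi}\le e^{O(\mathcal L)}. \tag{18}
$$

We now use Hörmander's theorem [13, Theorem 4.4.2]: if $\varphi$ is psh on $\mathbb C^D$ and $\vartheta$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\vartheta|^2e^{-\varphi}<\infty$, then $\bar\partial f=\vartheta$ has a solution with

$$
\int|f|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\vartheta|^2e^{-\varphi}.
$$

Apply it with $\varphi=\phi+\psi$ and $\vartheta=\bar\partial\chi$. The functions $h_1=1-\chi+f$ and $h_2=\chi-f$ are entire and add up to one. By Eqs. (16)–(18),

$$
\int|h_i|^2\,e^{\Xi-u_i-\psi}(1+|z|^2)^{-2}\le2e^{2+\pi k}+2eI\le e^{O(\mathcal L)}.
$$

Next apply the mean-value inequality to $|h_i|^2$ on the ball of radius $\eta$ about $Z$. The inverse volume of this ball is $D!/(\pi\eta^2)^D\le e^{O(\mathcal L)}$. On the ball, $u_i$ increases by at most one, and each $1+|z_x|^2$ by at most a factor of four. Using $1+|z|^2\le\prod_x(1+|z_x|^2)$, we obtain

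$$
|h_i(Z)|^2\le e^{O(\mathcal L)}\,e^{u_i(Z)-\Xi}\prod_x\|Z_x\|^{2(d^2+2)}. \tag{19}
$$

By Eq. (8) and Liouville's theorem, $h_i$ is a polynomial of degree at most $n_x'=n_x+d^2+2$ in $Z_x$. Let $K_i'$ denote Eq. (3) with $n'_x$ in place of $n_x$. Both norms in Eq. (3) are at least $\|Z_x\|$, so for every $\boldsymbol\rho\in\mathcal F_i$,

$$
|h_i(Z)|^2e^{-K'_i(Z,\boldsymbol\rho)}\le e^{-\Xi-t_i(\boldsymbol\rho)+O(\mathcal L)}.
$$

Lemma 1(b) gives a machine for $n'_x$ copies whose errors are at most $e^{-\Xi-t_i(\boldsymbol\rho)+O(\mathcal L)}$.

Finally, we run this machine with maximally mixed states in place of the $k(d^2+2)$ missing copies. Since $\mathbb 1/d\le\rho_x/\lambda$, the error bounds grow by a factor of at most $\lambda^{-k(d^2+2)}=e^{O(\mathcal L)}$. Hence $\log P\le-\Xi+O(\mathcal L)$, and Theorem 1 is proved. ∎

## IV. Asymptotic limits

The numbers of copies enter Eq. (11) only as coefficients in Eq. (3), so they may be replaced by positive real numbers. Multiplying all $n_x$ and $t_i$ by a common positive factor multiplies $u_i$, $V$ and $\Xi$ by that factor.

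Fix proportions $\alpha_x>0$ with $\sum_x\alpha_x=1$, and bounded functions $r_i\ge0$ on $\mathcal F_i$. Let $\xi$ be the value of Eq. (11) with $n_x=\alpha_x$ and $t_i=r_i$.

**Corollary.** *Suppose that all states in the two families are at least $\lambda\mathbb 1$, that $n_x/N\to\alpha_x$, and that $t_i=Nr_i$. Then*

$$
\lim_{N\to\infty}-\frac1N\log P=\xi. \tag{20}
$$

Indeed, if $n_x=\alpha_xN$, then $\Xi=N\xi$, and Theorem 1 gives convergence at the rate $O(\log N/N)$. More generally, suppose that $n_x/N$ lies between $(1-\gamma)\alpha_x$ and $(1+\gamma)\alpha_x$. The terms of $K_i$ are nonnegative, and Eqs. (7), (10) and (11) preserve inequalities. Hence $\Xi/N$ lies between $(1-\gamma)\xi-\gamma r_*$ and $(1+\gamma)\xi+\gamma r_*$, where $r_*$ bounds the $r_i$. Equation (20) follows.

With the families (1) and $r_i=0$, the number $\xi$ is the optimal exponent of programmable discrimination under the promise $\mathcal P$. For instance, $\mathcal P$ may be the unitary orbit of a full-rank pair, which describes a machine with no reference frame.

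The same exponent governs the *average* error, the figure of merit of [4]. Take equiprobable hypotheses and a prior whose support $\mathcal P$ consists of full-rank pairs. Given $\gamma>0$ and $(\rho,\sigma)\in\mathcal P$, the pairs with $\rho'\ge e^{-\gamma}\rho$ and $\sigma'\ge e^{-\gamma}\sigma$ contain a ball about $(\rho,\sigma)$. By compactness, its radius and its prior probability $\pi_\gamma>0$ can be bounded below independently of the center. The optimal average error therefore lies between $\frac12\pi_\gamma e^{-\gamma N}P$ and $P$, and so has exponent $\xi$. If the support contains a pair with $\rho=\sigma$, a constant path gives $\xi=0$, in agreement with the power laws of [4].

For $k=1$, Eq. (20) gives the Chernoff exponent of any two composite i.i.d. hypotheses that satisfy the eigenvalue bound. With constant $r_i$, it shows that the two worst-case errors can have exponents at least $r_1$ and $r_2$ if and only if $\xi\ge0$. Averaging a measurement over a symmetry group does not increase its worst-case errors. Choosing the families to be orbits of a compact group thus also settles the Chernoff and Hoeffding problems of [8] for full-rank states.

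## V. Asymptotic $n\times m\times n$ for nearby states

We now evaluate $\xi$ when the two states are close. We use the families (1) with $r_i=0$, $\alpha_A=\alpha_C=\alpha$ and $\alpha_B=\beta=1-2\alpha$. For a full-rank state $\rho$ with eigenvalues $p_j$, and a Hermitian matrix $\delta$ written in an eigenbasis of $\rho$, define

$$
g_\rho(\delta)=\frac{\alpha\beta}{2(\alpha+\beta)}\sum_{j,l}\frac{|\delta_{jl}|^2}{p_j+p_l+2c\sqrt{p_jp_l}},\qquad c=\frac{\alpha}{\alpha+\beta}. \tag{21}
$$

This form depends continuously on $\rho$, since it is built from the inverse of the map $X\mapsto\rho X+X\rho+2c\rho^{1/2}X\rho^{1/2}$.

**Theorem 2.** *Fix $d$ and $0<\alpha<1/2$.*

*(a) Fix $0<\lambda<1/d$. Let the promise consist of all pairs with $\rho,\sigma\ge\lambda\mathbb 1$ and $g_\rho(\rho-\sigma)\ge\epsilon^2$. Then $\xi=\epsilon^2[1+o(1)]$ as $\epsilon\to0$.*

*(b) Fix a full-rank state $\rho_0$ and an eigenbasis of it, and let $\delta\neq0$ be traceless and Hermitian. Let the promise consist of the pairs whose connecting segment contains $\rho_0$ and whose difference $\rho-\sigma$ equals $\delta$ up to the phases of the off-diagonal entries. Then $\xi=g_{\rho_0}(\delta)[1+o(1)]$ as $\delta\to0$.*

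Part (a) shows that the rate (21) can be reached without knowing where the states are. Part (b) shows that each of its coefficients is optimal. By continuity of $g$, the promise in (b) is contained in one of type (a) with $\epsilon^2=g_{\rho_0}(\delta)[1-o(1)]$, for any fixed $\lambda$ below the spectrum of $\rho_0$. It is therefore enough to prove the upper bound in (b) and the lower bound in (a).

*Reduction to two dimensions.* Give $\mathbb C^3$, indexed by the ports, the norm $|v|^2=\sum_x\alpha_x|v_x|^2$. Identify the orthogonal complement of $\mathbf 1=(1,1,1)$ with $\mathbb C^2$ through a real orthonormal basis, and write $v\cdot w$ for the bilinear dot product on it.

The projections of $(0,0,-1)$ and $(1,0,0)$ onto this plane are $\sqrt\nu\,e_1$ and $\sqrt\nu\,e_2$, where $\nu=\alpha(\alpha+\beta)$ and the real unit vectors $e_i$ satisfy $e_1\cdot e_2=c$. Thus a tuple in $\mathcal F_i$ projects, entry by entry, onto $\sqrt\nu\,(\rho-\sigma)e_i$. In this notation

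$$
g_{\rho_0}(\delta)=\frac\nu2\sum_{j,l}\kappa(p_j,p_l)|\delta_{jl}|^2,\qquad
\kappa(p,q)=\frac{1-c^2}{p+q+2c\sqrt{pq}},
$$

where $p_1\ge\dots\ge p_d$ are now the eigenvalues of $\rho_0$. For a triple $Y$ of matrices, with entries $Y_{jl}\in\mathbb C^3$, the quadratic approximations of $K_1$ and $K_2$ are

$$
Q_1(Y)=\sum_{j,l}\frac{|Y_{jl}|^2}{p_j},\qquad Q_2(Y)=\sum_{j,l}\frac{|Y_{jl}|^2}{p_l}.
$$

The entries $jl$ and $lj$ together contribute expressions of the form

$$
W_1(v,w,b)=\frac{|v-be_1|^2}{p}+\frac{|w-\bar be_1|^2}{q},\qquad
W_2(v,w,b)=\frac{|v-be_2|^2}{q}+\frac{|w-\bar be_2|^2}{p},
$$

with $v,w\in\mathbb C^2$ and $b\in\mathbb C$. Let $\Sigma$ be the strip $|\operatorname{Re}s|\le1/4$, with right edge $\Sigma_1$ and left edge $\Sigma_2$. The following lemma is proved in Appendix B.

**Lemma 2.** *Let $p>q>0$ and $\kappa=\kappa(p,q)$.*

*(a) There are $2\times2$ matrices $M_s$, bounded and holomorphic on $\Sigma$, with $M_0=0$, such that for $s\in\Sigma_i$ and all $v,w,b$,*

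$$
2\operatorname{Re}(w\cdot M_sv)\le W_i(v,w,b)-\kappa|b|^2.
$$

*(b) For every $b_0\ge0$ there are entire functions $v(s),w(s),f(s)$, bounded on $\Sigma$, with $f\le0$ on the real axis and the following property. For each $s\in\Sigma_i$, some $b$ of modulus $b_0$ satisfies*

$$
W_i(v(s),w(s),b)=\kappa b_0^2+\operatorname{Re}f(s).
$$

*Upper bound in (b).* We construct a holomorphic curve $Z(s)=\rho_0\mathbf 1+Y(s)$ in $\mathbb A$. If $p_j>p_l$, take $Y_{jl}=v(s)$ and $Y_{lj}=w(s)$ from Lemma 2(b), with $b_0=\sqrt\nu\,|\delta_{jl}|$. If $p_j=p_l$, which includes the diagonal, take

$$
Y_{jl}(s)=\sqrt\nu\,\delta_{jl}\big[(\tfrac12+s)e_1+(\tfrac12-s)e_2\big].
$$

For these entries, on $\Sigma_i$,

$$
\frac{|Y_{jl}(s)-\sqrt\nu\,\delta_{jl}e_i|^2}{p_j}=\frac\nu2\,\kappa(p_j,p_j)\,|\delta_{jl}|^2\operatorname{Re}(1-8s^2).
$$

Adding all contributions, we find that for each $s\in\Sigma_i$ there is a tuple $\boldsymbol\rho=\rho_0\mathbf 1+\sqrt\nu\,\delta'e_i\in\mathcal F_i$, with $\delta'$ a rephasing of $\delta$, such that

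$$
Q_i(Z(s)-\boldsymbol\rho)=g_{\rho_0}(\delta)+\operatorname{Re}f(s).
$$

Here $f$ is entire, grows at most quadratically on $\Sigma$, and is nonpositive on the real axis.

Let $\|\delta\|<p_d$ and $\zeta=(1-\|\delta\|/p_d)^{-1}$. All states in the promise are at least $\rho_0/\zeta$. Equation (4) and $\log(1+y)\le y$ give

$$
u_i(Z(s))\le\zeta\,[g_{\rho_0}(\delta)+\operatorname{Re}f(s)]\qquad\text{on }\Sigma_i.
$$

The subharmonic function $V(Z(s))-\zeta[g_{\rho_0}(\delta)+\operatorname{Re}f(s)]$ is thus nonpositive on both edges. It is bounded above by a polynomial in $|s|$ on $\Sigma$, so it is nonpositive throughout $\Sigma$ by the Phragmén–Lindelöf principle. The real segment from $s=1/4$ to $s=-1/4$ gives a path of height at most $\zeta g_{\rho_0}(\delta)$. Hence

$$
\xi\le\frac{g_{\rho_0}(\delta)}{1-\|\delta\|/p_d}. \tag{22}
$$

*Lower bound in (a).* Fix a small $\gamma>0$. Measure a fraction $\gamma$ of the copies at each port with an informationally complete POVM, and form unbiased linear estimates $\hat\rho_x$, Hermitian and of unit trace. By Hoeffding's inequality there is a constant $R$, independent of $\epsilon$ and $N$, such that all three estimates are accurate to $R\epsilon$ except with probability $O(e^{-N\epsilon^2})$. We assume from now on that they are.

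If $\|\hat\rho_A-\hat\rho_C\|>6R\epsilon$, choosing the program estimate nearest to $\hat\rho_B$ gives the right answer. Otherwise set $\rho_0=\hat\rho_A$. Then $\rho$ and $\sigma$ lie within $7R\epsilon$ of $\rho_0$, and $\rho_0\ge\lambda\mathbb 1/2$ for small $\epsilon$. We construct a machine for the remaining copies. All estimates below are uniform in $\rho_0,\rho,\sigma,Z$ and $s$.

For $j\le l$, let $M_s^{jl}$ be given by Lemma 2(a) with $p=(1+\gamma)p_j$ and $q=p_l$. Write $Y=Z-\rho_0\mathbf 1$, let $y_{jl}$ be the projection of $Y_{jl}$ onto $\mathbb C^2$, and set

$$
F_s(Z)=(1-\gamma)\Big[2\sum_{j<l}y_{lj}\cdot M_s^{jl}y_{jl}+\sum_jy_{jj}\cdot M_s^{jj}y_{jj}\Big].
$$

Let $s\in\Sigma_i$, and let $\boldsymbol\rho\in\mathcal F_i$ be the tuple associated with $(\rho,\sigma)$. Enlarging $p$ has decreased $W_i$, and has reduced $\kappa$ by a factor of at most $1+\gamma$. With $g'=(1-2\gamma)g_{\rho_0}(\rho-\sigma)=O(\epsilon^2)$, Lemma 2(a) therefore gives

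$$
\operatorname{Re}F_s\le(1-\gamma)Q_i(Z-\boldsymbol\rho)-g',\qquad |F_s|\le(1-\gamma)Q_i(Y).
$$

The second inequality comes from taking $b=0$ and multiplying $Y$ by a phase.

Define $a_x=\|\rho_x^{-1/2}(Z_x-\rho_x)\|^2$ if $i=1$, with the opposite ordering if $i=2$, and let $S=\sum_x\alpha_xa_x$. We have

$$
Q_i(Z-\boldsymbol\rho)\le[1+O(\epsilon)]S,\qquad Q_i(Y)\le(1+\gamma/2)Q_i(Z-\boldsymbol\rho)+O(\epsilon^2).
$$

For small $\epsilon$ it follows that $\operatorname{Re}F_s\le S'-g'$ and $|F_s|\le S'+O(\epsilon^2)$, where $S'=(1-\gamma/4)S$. With $\omega=\min(\alpha,\beta)$,

$$
\begin{aligned}
|\omega+F_s|^2&\le\omega^2+2\omega(S'-g')+[S'+O(\epsilon^2)]^2\\
&\le(\omega+S)^2\big[1-2(g'-\gamma\epsilon^2)/\omega\big].
\end{aligned} \tag{23}
$$

For small $\epsilon$ the last step holds for all $S\ge0$, as one sees by comparing the coefficients of $1$, $S$ and $S^2$.

Choose $N'=(1-\gamma)N-o(N)$ such that $\omega N'/2$ is an integer and each port still holds at least $\alpha_xN'$ copies. The polynomial $H_s=(1+F_s/\omega)^{\omega N'/2}$ is admissible for these copies, and $H_0=1$. Bernoulli's inequality gives $1+S/\omega\le\prod_x(1+a_x)^{\alpha_x/\omega}$. By Eqs. (4) and (23),

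$$
|H_s(Z)|^2\le e^{K_i(Z,\boldsymbol\rho)-N'(g'-\gamma\epsilon^2)}\qquad\text{on }\Sigma_i,
$$

where $K_i$ refers to the remaining copies. Orient both edges upwards and define the admissible polynomials

$$
h_1=\frac1{2\pi\mathrm i}\int_{\Sigma_1}H_s\,e^{s^2}\frac{ds}s,\qquad
h_2=-\frac1{2\pi\mathrm i}\int_{\Sigma_2}H_s\,e^{s^2}\frac{ds}s. \tag{24}
$$

The residue theorem gives $h_1+h_2=1$, and direct estimation gives $|h_i|\le2\sup_{\Sigma_i}|H_s|$. These polynomials depend on $\rho_0$ but not on $(\rho,\sigma)$. Lemma 1(b) turns them into a machine whose errors are at most $8(N+1)^{3d^2}e^{-N'(g'-\gamma\epsilon^2)}$.

By continuity of $g$, we have $g'\ge(1-3\gamma)\epsilon^2$ for small $\epsilon$. Hence $\xi\ge(1-5\gamma)\epsilon^2$. Since $\gamma$ was arbitrary, Theorem 2 follows. ∎

With $n$ copies at each program port and $m$ at the data port, Eq. (21) reads

$$
Ng_\rho(\delta)=\frac{nm}{2}\sum_{j,l}\frac{|\delta_{jl}|^2}{n(\sqrt{p_j}+\sqrt{p_l})^2+m(p_j+p_l)}. \tag{25}
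$$

For $n\gg m$ this becomes $m$ times the Chernoff line element [1], as expected when the programs are effectively known. For $m\gg n$ it becomes $n$ times the Bures line element. The two metrics that were used in [4] to define priors thus appear as opposite limits of a single discrimination rate.

It is also useful to compare with the worst pair of inputs. For the promise in Theorem 2(b), the Chernoff line element and $|e_1-e_2|^2=2(1-c)$ show that the smallest Chernoff exponent between a member of $\mathcal F_1$ and a member of $\mathcal F_2$ is, to leading order,

$$
\alpha\beta\sum_{j,l}\frac{|\delta_{jl}|^2}{(\sqrt{p_j}+\sqrt{p_l})^2}.
$$

This is strictly larger than $g_{\rho_0}(\delta)$ whenever $\delta$ does not commute with $\rho_0$, because

$$
2(p+q+2c\sqrt{pq})-(1+c)(\sqrt p+\sqrt q)^2=(1-c)(\sqrt p-\sqrt q)^2.
$$

The classical worst-pair rule therefore fails for programmable machines in every dimension, already at leading order.

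## VI. Fully universal discrimination machine

We finally remove the promise. Let $r_1,r_2\ge0$ be continuous functions on the set of all pairs of states, and let $n_x/N\to\alpha_x>0$. We call $(r_1,r_2)$ *attainable* if one sequence of machines satisfies

$$
\liminf_{N\to\infty}-\frac1N\log P_i(\rho,\sigma)\ge r_i(\rho,\sigma)
$$

for $i=1,2$ and every pair, including pairs of singular states. Define $\xi[r_1,r_2]$ as in Sec. IV, with the infimum in Eq. (7) taken over all full-rank pairs.

**Theorem 3.** *A continuous nonnegative profile $(r_1,r_2)$ is attainable if and only if $\xi[r_1,r_2]\ge0$.*

*Proof.* Let $P$ be given by Eq. (2), with all pairs allowed and $t_i=Nr_i$. Consider the map $\rho\mapsto(1-d\lambda)\rho+\lambda\mathbb 1$, applied to both states of a pair. The image of $\rho$ dominates both $\lambda\mathbb 1$ and $(1-d\lambda)\rho$.

The error at a pair is therefore at most $(1-d\lambda)^{-N}$ times the error at its image. For a full-rank pair, passing to the image increases $K_i$ by at most $-N\log(1-d\lambda)$. The change in $r_i$ tends uniformly to zero with $\lambda$. Hence restricting to states that are at least $\lambda\mathbb 1$ changes both $N^{-1}\log P$ and $\xi$ by amounts that vanish as $\lambda\to0$, uniformly in $N$. Equation (20) thus holds for the set of all pairs. In particular, $\xi\ge0$ implies attainability.

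Conversely, suppose that the profile is attainable, and fix $\gamma>0$. Take a sufficiently fine finite net in the image of the above map, with $\lambda$ sufficiently small. Every pair $(\rho,\sigma)$ then has a net point $(\rho',\sigma')$ with $\rho\le e^\gamma\rho'$ and $\sigma\le e^\gamma\sigma'$, at which the values of $r_i$ differ by at most $\gamma$. Attainability at these finitely many points gives $\limsup N^{-1}\log P\le2\gamma$. Hence $\xi\ge-2\gamma$ for every $\gamma>0$. ∎

## VII. Conclusions

We have determined the optimal error exponent of programmable discrimination in every finite dimension, for any promise whose states have eigenvalues bounded away from zero. The exponent is the mountain-pass height (12), and the same quantity gives the worst-case error at finite size up to a polynomial factor. The proof applies to any two composite i.i.d. hypotheses with that eigenvalue bound. It also characterizes the continuous exponent profiles attainable by a fully universal machine. For nearby full-rank states and equally loaded program ports, the leading term is the explicit metric (25).

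Two questions remain open. We have not treated arbitrary promises containing singular states, for which the estimate (9) is unavailable. We also do not know for which promises Eq. (11), which involves an optimization over functions, reduces to a finite-dimensional optimization.

## Appendix A: Gradient of the cutoff

Here we prove Eq. (18). On $\mathbb C^{d^2-1}$ the density $(1+|z|^2)^{-d^2}$ has total mass $\pi^{d^2-1}/(d^2-1)!\le e^\pi$, which gives the first bound. Under the normalized density, $(1+|z|^2)^{-1}$ has the beta distribution with parameters $1$ and $d^2-1$. The mean of $\log(1+|z|^2)$ is therefore $\sum_{j<d^2}1/j\le d^2$.

Let $\Delta$ be the Laplacian. For $a>0$,

$$
\Delta(1+|z|^2)^{-a}\le4a(a+1)|z|^2(1+|z|^2)^{-a-2}\le a(a+1)(1+|z|^2)^{-a},
$$

so that $\Delta e^{-\psi}\le2kd^4e^{-\psi}$.

Put $J(y)=\log(1+e^y)$. This function is positive, increasing and convex, and $J''\ge1/6$ on $[-1,0]$. Since $\phi$ is subharmonic, $\Delta J(\phi)\ge J''(\phi)|\nabla\phi|^2\ge0$. The form $\bar\partial\chi$ vanishes unless $-1\le\phi\le0$, and there $|\bar\partial\chi|^2=|\nabla\chi|^2/4\le|\nabla\phi|^2$. Consequently,

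$$
I\le6e\int e^{-\psi}\,\Delta J(\phi)\le12e\,kd^4\int J(\phi)\,e^{-\psi}. \tag{A1}
$$

The last step is an integration by parts. To justify it, note that Eqs. (8) and (16) and $\Xi\ge-t_*$ imply

$$
J(\phi)\le1+\Lambda+N\sum_x\log(1+|z_x|^2). \tag{A2}
$$

Thus $J(\phi)e^{-\psi}$ is integrable. Insert a smooth cutoff at radius $r$. As $\nabla\psi$ is bounded, the terms containing derivatives of the cutoff are $O(1/r)$, and Fatou's lemma gives Eq. (A1).

Combining Eqs. (A1) and (A2), we conclude that

$$
I\le12e\,kd^4e^{\pi k}(1+\Lambda+Nkd^2)=e^{O(\mathcal L)}.
$$

## Appendix B: The two-dimensional problem

Here we prove Lemma 2. Let $\tau=\sqrt{q/p}<1$ and

$$
\mu=\Big(\frac{1+c\tau}{c+\tau}\Big)^2=\frac{1-\kappa q}{1-\kappa p}>1,\qquad
\Gamma_i=\tau^2\mathbb 1+(\mu-\tau^2)e_ie_i^T.
$$

Note that $1-\kappa p=(c+\tau)^2/(1+\tau^2+2c\tau)>0$. The square roots of these matrices are

$$
\Gamma_i^{1/2}=\tau\mathbb 1+\frac{1-\tau^2}{c+\tau}\,e_ie_i^T.
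$$

Hence the vectors $o_1=\tau e_1+e_2$ and $o_2=e_1+\tau e_2$ satisfy

$$
\Gamma_1^{1/2}o_1=o_2,\qquad\Gamma_2^{1/2}o_2=o_1. \tag{B1}
$$

So $\Gamma_2^{1/2}\Gamma_1^{1/2}$ has the eigenvalue $1$. Its other eigenvalue equals its determinant, $\tau^2\mu<1$. It follows that $\|\Gamma_1^{1/4}\Gamma_2^{1/4}\|_{\rm op}=1$.

*Part (a).* Put $G_s=\Gamma_1^{-s}\Gamma_2^s$. Imaginary powers are unitary, so

$$
\|\Gamma_1^{1/2}G_s\|_{\rm op}=1\ \text{ on }\Sigma_1,\qquad\|G_s\Gamma_2^{1/2}\|_{\rm op}=1\ \text{ on }\Sigma_2. \tag{B2}
$$

The three-lines theorem gives $\|G_s\|_{\rm op}\le1/\tau<p/q$ on $\Sigma$. Thus

$$
M_s=(G_s-\mathbb 1)(p\mathbb 1-qG_s)^{-1}
$$

is bounded and holomorphic on $\Sigma$, and $M_0=0$.

Given $v$, define $a$ and $a'=G_sa$ by $v=pa-qa'$. Then $M_sv=a'-a$. Completing the square first in $\bar w$ and then in $b$, we obtain the identity

$$
\begin{aligned}
W_1(v,w,b)-\kappa|b|^2-2\operatorname{Re}(w\cdot M_sv)
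={}&\frac1q\,\big|\bar w-be_1-q(a'-a)\big|^2\\
&+\Big(\frac1p-\kappa\Big)\big|b-(p\mu-q)\,e_1\cdot a'\big|^2\\
&+(p-q)\big(|a|^2-|\Gamma_1^{1/2}a'|^2\big),
\end{aligned} \tag{B3}
$$

where we used $p\mu-q=(p-q)/(1-\kappa p)$. On $\Sigma_1$ all three terms are nonnegative, the last by Eq. (B2).

The claim on $\Sigma_2$ follows by symmetry. Exchange the labels $1\leftrightarrow2$ and the vectors $v\leftrightarrow w$, and replace $b$ by $\bar b$ and $s$ by $-s$. This sends $W_1$ to $W_2$ and $M_s$ to $M_s^T$, so it leaves $w\cdot M_sv$ unchanged.

*Part (b).* Take

$$
v(s)=(p\Gamma_2^{-s}-q\Gamma_1^{-s})o_1,\qquad w(s)=(p\Gamma_1^{s}-q\Gamma_2^{s})o_2,
$$

and $f(s)=2\,w(s)\cdot M_sv(s)$. For this choice, $a=\Gamma_2^{-s}o_1$ and $a'=\Gamma_1^{-s}o_1$. On $\Sigma_1$ choose

$$
b=(p\mu-q)\,e_1\cdot a'=(p\mu-q)(c+\tau)\mu^{-s}.
$$

Its modulus is a positive constant on that edge, and $be_1=(p\Gamma_1-q\mathbb 1)a'$. On $\Sigma_1$ we have $\bar s=\frac12-s$, so Eq. (B1) gives

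$$
\bar w=p\Gamma_1a'-qa=be_1+q(a'-a),\qquad|a|^2=o_1\cdot o_2=|\Gamma_1^{1/2}a'|^2.
$$

All three terms of Eq. (B3) vanish, which is the required equality on $\Sigma_1$. The symmetry above exchanges the formulas for $v(s)$ and $w(s)$. It therefore gives the equality on $\Sigma_2$, with the same value of $|b|$.

It remains to compute $f$. With $\theta=\mu/\tau^2$ we have $\Gamma_i^s=\tau^{2s}[\mathbb 1+(\theta^s-1)e_ie_i^T]$. Hence

$$
\begin{aligned}
a'-a&=\tau^{-2s}(\theta^{-s}-1)\,e_*,\qquad e_*=(c+\tau)e_1-(1+c\tau)e_2,\\
w(s)&=\tau^{2s}\big\{(p-q)o_2+(\theta^s-1)[p(1+c\tau)e_1-q(c+\tau)e_2]\big\}.
\end{aligned}
$$

Using $o_2\cdot e_*=0$, $e_1\cdot e_*=\tau(1-c^2)$ and $e_2\cdot e_*=-(1-c^2)$, we find

$$
f(s)=2(1-c^2)\,[p\tau(1+c\tau)+q(c+\tau)]\,(2-\theta^s-\theta^{-s}).
$$

This function is entire, bounded on $\Sigma$, and nonpositive for real $s$. Multiplying $v$, $w$ and $b$ by a nonnegative constant, and $f$ by its square, gives any prescribed modulus $b_0$. ∎
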